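# How Many Nodes Can a Synthetic Graph Save? Sharp Limits of Node Subsampling for GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

How much smaller can a graph become if it is replaced by a synthetic graph rather than by one of its own subgraphs? Jain, Jegelka, Karmarkar, Ruiz and Vitercik (2025) bound the loss of a graph neural network (GNN) trained on induced subgraphs using the Tree Mover's Distance (TMD). Their argument applies to any replacement that is close in TMD, so synthetic graphs might meet the same guarantee with far fewer nodes. We determine the exact exponent of the possible saving at every depth $L$. Suppose some $k$-node graph approximates $G$ to small relative error. If the features of $G$ have unit norm, as one-hot labels do, then an induced subgraph needs $\Theta(k)$ nodes in the worst case when $L$ is odd, and $\Theta(k^{2L/(L+2)})$ nodes when $L$ is even. Thus synthesis saves only a constant factor for two or four rounds of message passing, but a polynomial factor for three. One linear-time selection rule attains both bounds. For arbitrary features the answer is $\Theta(k^{\lfloor L/2\rfloor+1})$.

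## 1 Introduction

There are two common ways to shrink the graphs in a training set.

**Subsampling** keeps some of the nodes and the edges among them. Jain et al. (2025) show that the extra training loss is controlled by the TMD between each graph and its subgraph. They also compute this distance in linear time.

**Condensation** builds a new graph, with new edges and features. This is more flexible, but the search space is much larger.

The proof of the loss bound of Jain et al. (their Corollary 4.1) never uses that the small graph is a subgraph. This raises a question: *how far can their node budget be lowered by allowing every graph as a replacement?*

For the number of *graphs* in a dataset, the analogous question is easy. By the triangle inequality, the best $k$ medoids cost at most twice as much as the best $k$ synthetic centers. No such argument is available for *nodes*, because one synthetic node can stand in for many real nodes inside computation trees. Keeping every node that a $k$-node synthetic graph stands in for gives only the bound $O(k^L)$.

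### 1.1 Our Contributions

We find the least exponent $\gamma$ such that $O(k^\gamma)$ real nodes can always replace $k$ synthetic ones (Definition 2.3). Depth $L$ corresponds to $L-1$ rounds of message passing.

| Features of $G$ | $L$ odd | $L$ even |
|---|---|---|
| Unit norm | $1$ | $2L/(L+2)$ |
| Arbitrary | $(L+1)/2$ | $(L+2)/2$ |

**A limit on all synthetic graphs.** For unit-norm features and odd $L$, a linear-time subsampling rule competes with the best synthetic graph on every input. It needs a budget larger by a factor $\mathrm{poly}(L/\delta)$, and turns relative error $\varepsilon$ into $2\varepsilon+\delta$ (Theorem 3.1). The same holds at all depths for bounded-degree graphs.

**A polynomial separation at even depth.** For every even $L\ge4$, there are graphs with constant features that condense to $k$ nodes, although every subgraph on $o(k^{2L/(L+2)})$ nodes has nearly the largest possible error (Theorem 3.3). The same rule matches this exponent (Theorem 3.4).

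**Arbitrary features.** If feature norms may vary, the exponent is exactly $\lfloor L/2\rfloor+1$ (Theorems 4.1 and 4.2).

**Technical approach.** We attach layer sizes and degrees to a *single* random walk in an arbitrary graph. With high probability they satisfy the same counting inequalities as in a regular layered graph, with losses independent of the size of the graph (Lemma 3.7). This determines how many nodes can be needed to contain a random walk whose endpoints lie in a small set.

### 1.2 Related Work

**TMD and subsampling.** Chuang and Jegelka (2022) introduced TMD and proved that GNNs are Lipschitz with respect to it. Our node score resembles their bound on the cost of dropping one node. Vasileiou et al. (2024) gave a non-recursive view of TMD, and Lemma 2.2 is a reformulation in that spirit. Identity (1) is due to Jain et al. (2025), who choose among heuristic candidate subgraphs and prove that the exact problem is NP-hard.

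**Graph condensation.** Methods for graph classification include DosCond (Jin et al., 2022), KiDD (Xu et al., 2023) and Mirage (Gupta et al., 2024). Gupta et al. (2026) review the area. We know of no earlier bound, in either direction, comparing the sizes of synthetic graphs and subgraphs under TMD.

**Counting walks.** Inequalities between walk counts are known to depend on parity; see Sağlam (2018) and Blekherman and Raymond (2022). We borrow two ideas from Kopparty and Rossman (2011) and Blekherman and Raymond: folding a path onto itself to get linear inequalities, and blowing up a path to get extremal examples. Those works compare total numbers of walks. We need to know where most walks lie, which is what Lemma 3.7 provides.

## 2 Notation and Background

**Notation.** Graphs $G=(V,E,f)$ are finite, simple, undirected and unweighted. Node $v$ has a feature $f^v$ in a normed space. We fix $L\ge2$ and write $m=L-1$ and $x_+=\max(x,0)$. The *length* of a walk is its number of steps. Walks may repeat nodes and edges.

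**Message-passing GNNs.** A Graph Isomorphism Network (GIN) starts from $z_v^{(0)}=f^v$ and computes
$$z_v^{(\ell)}=\phi^{(\ell)}\Big(z_v^{(\ell-1)}+\sum_{u\sim v}z_u^{(\ell-1)}\Big)\quad(1\le \ell\le m),\qquad h(G)=\phi^{(L)}\Big(\sum_v z_v^{(m)}\Big).$$

**Tree Mover's Distance.** The computation tree of $v$ has one vertex for each walk from $v$ of length at most $m$. The children of a walk are its one-step extensions, and its feature is that of its last node. A *blank* tree is a single vertex with feature $0$.

**Definition 2.1 (TMD).** For subtrees $T,T'$ rooted at level $\ell$, with root features $x,x'$, let
$$\mathrm{TD}_\ell(T,T')=\tbinom m\ell\|x-x'\|+\mathrm{OT}_{\ell+1}(\text{child subtrees of }T,\ \text{child subtrees of }T').$$
Here $\mathrm{OT}_\ell$ pads the smaller multiset with blanks and minimizes the sum of $\mathrm{TD}_\ell$ over bijections, and $\mathrm{OT}_{m+1}=0$. Then $\mathrm{TMD}(G,H)$ is $\mathrm{OT}_0$ between the computation trees of $G$ and those of $H$. The *tree norm* is $\|G\|=\mathrm{TMD}(G,\emptyset)$.

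These are the Pascal weights of Chuang and Jegelka. Their Theorem 8 gives $\|h(G)-h(H)\|\le \mathrm{TMD}(G,H)$ for GINs whose maps are 1-Lipschitz and fix $0$. Our proofs do not use that theorem.

A walk of length $\ell\le m$ ending at $v$ has *weight* $\binom m\ell\|f^v\|$, so $\|G\|$ is the total weight of all walks. An *alignment* of $G$ and $H$ is a length-preserving partial bijection between their walks such that the prefixes of matched walks are matched to each other. An unmatched walk costs its weight. A matched pair of length $\ell$ with final features $x,x'$ costs $\binom m\ell\|x-x'\|$.

**Lemma 2.2.** *$\mathrm{TMD}(G,H)$ is the least cost of an alignment.*

*Proof.* Unrolling Definition 2.1 gives the least cost of an alignment to which no pair can be added. Adding a pair never raises the cost, since $\|x-x'\|\le\|x\|+\|x'\|$. ∎

Every alignment costs at least $\big|\|G\|-\|H\|\big|$. For an induced subgraph the identity alignment attains this, which recovers the formula of Jain et al.:
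$$\mathrm{TMD}(G,G[S])=\|G\|-\|G[S]\|=\text{total weight of the walks not contained in }S.\tag{1}$$

**Definition 2.3 (Condensation exponent).** Let $\mathrm{syn}_\varepsilon(G)$ be the fewest nodes in a graph $H$ with $\mathrm{TMD}(G,H)\le\varepsilon\|G\|$. The edges and features of $H$ are unrestricted. Let $\mathrm{sub}_\varepsilon(G)$ be the same minimum over induced subgraphs of $G$. The *condensation exponent* of a class of graphs is the least $\gamma$ such that, for every $\delta>0$, there are $\varepsilon>0$ and $c$ with $\mathrm{sub}_\delta(G)\le c\cdot \mathrm{syn}_\varepsilon(G)^\gamma$ throughout the class.

Other positive level weights change the cost of every alignment by a bounded factor. They therefore give the same exponents.

## 3 Graphs with Unit-Norm Features

In this section $\|f^v\|=1$ for every node of $G$. Omitted proofs are in Appendix A. Our first result concerns the selection rule of Section 3.3, which does not see $H$.

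**Theorem 3.1.** *Let $G$ have unit-norm features and maximum degree $\Delta$. Let $0<\delta\le1$, $C=L^3/\delta$ and $k\ge1$. Suppose some graph $H$ with at most $k$ nodes has $\mathrm{TMD}(G,H)\le\varepsilon\|G\|$. Run Algorithm 1 with budget*
$$B\ge LC^5k\quad(L\text{ odd}),\qquad B\ge LC^5(\Delta+1)k\quad(L\text{ even}).$$
*Then its output $S$ satisfies $\mathrm{TMD}(G,G[S])\le(2\varepsilon+\delta)\|G\|$.*

A budget linear in $k$ is necessary, as $G=H$ with $k$ isolated nodes shows. The degree factor at even depth looks like an artifact, which suggests the following.

**Conjecture 3.2.** *Graphs with unit-norm features have condensation exponent $1$ at every depth.*

The conjecture fails at every even depth from $4$ on.

**Theorem 3.3.** *Let $L\ge4$ be even and $0<\delta<1$. There is $c>0$ such that, for all large $k$, there is a graph $G$ with all features equal to $1$ for which:*

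1. *some graph $H$ with at most $k$ nodes and features in $\{0,1\}$ has $\mathrm{TMD}(G,H)\le\delta\|G\|$;*
2. *every $S$ with $|S|\le c\,k^{2L/(L+2)}$ has $\mathrm{TMD}(G,G[S])\ge(1-\delta)\|G\|$.*

No example has a larger exponent.

**Theorem 3.4.** *For even $L$, the conclusion of Theorem 3.1 also holds whenever $B\ge LC^{4L+2}k^{2L/(L+2)}$.*

Item 2 of Theorem 3.3 survives deleting edges of $G[S]$ and relearning its features. Such a graph has too few walks, so walks of $G$ of weight at least $\|G\|-\|G[S]\|$ remain unmatched. The separation also appears in the training loss itself.

**Corollary 3.5.** *Take $G,H,S$ as in Theorem 3.3, with $\delta<1/2$ and $S\neq\emptyset$. There are a class of linear GINs and a label for $G$, fitted exactly by the class, with the following property. Minimizing absolute loss on $H$ gives loss at most $\delta\|G\|$ on $G$. Minimizing it on $G[S]$ gives loss $\|G\|/2$ on $G$.*

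*Proof.* On nonnegative scalar features, the GIN with identity maps computes the tree norm. Use its multiples by $\theta\in[0,1]$ and the label $\|G\|/2$. Training on $G[S]$ gives $\theta=1$. Training on $H$ gives $\theta\|H\|=\|G\|/2$, so the loss on $G$ is $\theta\big|\|G\|-\|H\|\big|\le\delta\|G\|$. ∎

### 3.1 From the Endpoints of a Walk to Its Interior

Let $A$ be the adjacency matrix of $G$. Put $M=I+A$, $w_t=M^t\mathbf 1$ and $W=\mathbf 1^\top M^m\mathbf 1$. A *lazy walk* is a sequence $(v_0,\dots,v_m)$ in which consecutive nodes are equal or adjacent. Erasing pauses turns exactly $\binom m\ell$ lazy walks into each walk of length $\ell$. Hence $\|G\|=W$.

From now on $(v_0,\dots,v_m)$ is a uniformly random lazy walk. By (1) and direct counting,
$$\frac{\mathrm{TMD}(G,G[S])}{\|G\|}=\Pr[\text{some }v_j\notin S],\qquad p_j(v):=\Pr[v_j=v]=\frac{w_j(v)\,w_{m-j}(v)}{W}.\tag{2}$$
We use the synthetic graph only through the next lemma.

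**Lemma 3.6.** *Under the hypothesis of Theorem 3.1, some $K\subseteq V$ with $|K|\le k$ has $\Pr[v_0\notin K]\le\varepsilon$.*

*Proof.* Let $K$ be the nodes matched, as walks of length $0$, in an optimal alignment. Every walk starting outside $K$ is unmatched. These walks have total weight $W\Pr[v_0\notin K]$. ∎

For one-hot features, the lemma does not even need closeness in TMD. Let $K$ hold the $k\le|V|$ largest values of $w_m$, and let $\tau$ be the smallest of them. Let $h$ be the width-one GIN that sums the feature coordinates, propagates them linearly, and applies $\min(\tau,\cdot)$ before pooling. Then $h(G)=k\tau+W\Pr[v_0\notin K]$, while $h(H)\le k\tau$. So Theorems 3.1 and 3.4 apply to any $H$ that preserves this one network to within $\varepsilon\|G\|$.

We must now control the interior of the walk. A *profile* consists of positive numbers $n_0,\dots,n_m$ and $a_j,b_j$ for $0\le j<m$, satisfying
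$$n_ja_j=n_{j+1}b_j .$$
One may picture layers of sizes $n_j$, with degree $a_j$ from layer $j$ to layer $j+1$ and degree $b_j$ in the other direction.

A *fold* is a walk $\sigma=(\sigma_0,\dots,\sigma_t)$ on the path $0,1,\dots,m$. We call $\{j,j+1\}$ *link* $j$. The folds $(0,\dots,m)$ and $(m,\dots,0)$ are *straight*. The *value* $\mathrm{val}(\sigma)$ is $n_{\sigma_0}$ times a factor $a_j$ for each step $j\to j+1$ and a factor $b_j$ for each step $j+1\to j$.

Put $q_j=a_jb_j$. Since $a_j^2=q_jn_{j+1}/n_j$ and $b_j^2=q_jn_j/n_{j+1}$,
$$\mathrm{val}(\sigma)^2=n_{\sigma_0}n_{\sigma_t}\prod_{\text{steps of }\sigma}q_{\text{link of the step}}.\tag{3}$$

The random lazy walk defines a random profile:
$$n_j=\frac1{p_j(v_j)},\qquad a_j=\frac{w_{m-j}(v_j)}{w_{m-j-1}(v_{j+1})},\qquad b_j=\frac{w_{j+1}(v_{j+1})}{w_j(v_j)}.\tag{4}$$
All these numbers are at least $1$, and both straight folds have value $W$.

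**Lemma 3.7 (Folding).** *Let $|K|\le k$ and $C=L^3/\delta$. With probability at least $1-\delta$, the profile (4) satisfies all of the following.*

1. *Every fold of length at most $m$ made of $\rho$ monotone runs has value at most $C^{\rho+1}W$.*
2. *$q_j\le C^2n_jn_{j+1}$ for every $j$.*
3. *If $v_0,v_m\in K$, then $n_0,n_m\le Ck$.*

*Proof sketch.* The factors $a_j$ and $b_j$ are reciprocals of transition probabilities. So the value of a monotone run, divided by a suitable ratio of walk counts, has mean one. We apply Markov's inequality to each run, and the ratios telescope. ∎

**Lemma 3.8.** *Suppose the event of Lemma 3.7 holds and $v_0,v_m\in K$. If $L$ is odd, then $\max_jn_j\le C^5k$. If $L$ is even, then*
$$\max_j n_j\le\min\big\{C^5(\Delta+1)k,\ C^{4L+2}k^{2L/(L+2)}\big\}.$$

*Proof sketch.* For odd $L$ the walk has a middle node, and its two halves are counted by the same number. A single fold then compares $n_j$ with an endpoint. For even $L$ there is no middle node, and we combine four families of folds. ∎

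*Proof of Theorems 3.1 and 3.4.* Take $K$ from Lemma 3.6, and let $R$ be the relevant bound in Lemma 3.8, so that $B\ge LR$. The nodes $v_0$ and $v_m$ have the same distribution. Thus, with probability at least $1-2\varepsilon-\delta$, we have $p_j(v_j)\ge1/R$ for all $j$.

The scores $\pi(v)=\sum_jp_j(v)$ sum to $L$, so at most $LR$ nodes have score at least $1/R$. Algorithm 1 keeps all of them. Now apply (2). ∎

### 3.2 Graphs That Condense but Cannot Be Subsampled

We sketch Theorem 3.3 for $L=4$. Take four layers of sizes $N^3,N,N^4,N^3$. Let the forward degrees be $N,N^3,N$, so the backward degrees are $N^3,1,N^2$. Each straight fold carries $N^8$ walks, and no other fold carries more. After sizes and degrees are adjusted by constant factors, straight walks carry almost all the weight. A good subgraph must then keep a constant fraction of the layer of size $N^4$.

TMD, however, needs only the number of starting nodes and the branching of these walks. Complete bipartite graphs between layers of sizes $N^3,N,N^3,N$ reproduce the forward walks. A second component with sizes $N^3,N^2,1,N^3$ reproduces the backward walks. In each component only the last layer has nonzero features, which keeps the weight of unwanted walks small. The result has $O(N^3)$ nodes, giving the exponent $4/3$.

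### 3.3 A Linear-Time Selection Rule

> **Algorithm 1:** WalkRank$(G,L,B)$
> 1. Set $w_0=\mathbf 1$, and $w_t=(I+A)w_{t-1}$ for $t=1,\dots,m$.
> 2. Give each node $v$ the score $\sum_{j=0}^m w_j(v)\,w_{m-j}(v)$, which equals $W\pi(v)$.
> 3. Return the $\min(B,|V|)$ nodes of highest score.

The algorithm uses $O(L(|V|+|E|))$ arithmetic operations. This is the cost of scoring a single candidate subgraph with the tree norm algorithm of Jain et al.

## 4 Graphs with Arbitrary Features

When feature norms vary, a walk and its reversal can have different weights. The last node of a walk may then be far more spread out than the first. Even so, half of the depth can be removed from the easy bound $O(k^L)$.

**Theorem 4.1.** *Let $G$ be any graph, let $H$ have at most $k$ nodes, and let $0<\delta\le1$. There is $S$ with $|S|\le(2L^2/\delta)\,k^{\lfloor L/2\rfloor+1}$ and*
$$\mathrm{TMD}(G,G[S])\le(1+\delta)\,\mathrm{TMD}(G,H).$$

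*Proof sketch.* We keep a ball around each node at which a noticeable fraction of the arriving half-walks is matched. The sizes of these balls can be charged to half-walks of $H$. ∎

**Theorem 4.2.** *Let $L\ge2$ and $0<\delta<1$. There is $c>0$ such that, for all large $k$, there are graphs $G,H$ with features in $\{0,1\}$ for which:*

1. *$H$ has at most $k$ nodes and $\mathrm{TMD}(G,H)\le\delta\|G\|$;*
2. *every $S$ with $|S|\le c\,k^{\lfloor L/2\rfloor+1}$ has $\mathrm{TMD}(G,G[S])\ge(1-\delta)\|G\|>0$.*

Together with Section 3, these theorems give all four entries of the table in Section 1.1.

## 5 Discussion

We determined the exponent by which synthetic graphs can lower the node budget in the guarantee of Jain et al. With one-hot features, a polynomial saving requires both even depth and unbounded degrees, and it is always less than quadratic. With arbitrary features, the exponent grows linearly in the depth. The results are asymptotic. We have not optimized the constants, which are too large to be informative for graphs with a few dozen nodes.

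Three variants remain open. First, we count nodes, while Gupta et al. (2026) advocate counting bytes. The graphs $H$ of Theorem 4.2 have $O(k^2)$ edges, so for $L\ge4$ they also save polynomially in storage, but we do not know the best exponent for storage. Second, one could require $H$ to have unit-norm features too. Our upper bounds still apply, but the example of Theorem 3.3 does not. Third, we do not treat graphs with node or edge weights.

## A Omitted Proofs

### A.1 Proof of Lemma 3.7

For $i\ne j$, let $D(i,j)$ be the product of the step factors along the monotone fold from $i$ to $j$. If $i<j$, then
$$D(i,j)=\frac{w_{m-i}(v_i)}{w_{m-j}(v_j)},\qquad \Pr[v_j=u\mid v_i]=\frac{M^{j-i}(v_i,u)\,w_{m-j}(u)}{w_{m-i}(v_i)}.$$
If $i>j$, then, since $M$ is symmetric,
$$D(i,j)=\frac{w_i(v_i)}{w_j(v_j)},\qquad \Pr[v_j=u\mid v_i]=\frac{M^{i-j}(v_i,u)\,w_j(u)}{w_i(v_i)}.$$
In both cases, every function $g$ on $V$ satisfies
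$$\mathbb E\big[D(i,j)\,g(v_j)\mid v_i\big]=(M^{|i-j|}g)(v_i).\tag{5}$$

Consider the nonnegative random variables
$$\frac{D(i,j)\,w_t(v_j)}{w_{t+|i-j|}(v_i)}\ \ (i\neq j,\ 0\le t<m),\qquad \frac{n_j\,w_m(v_j)}W,\qquad \frac{a_j}{n_{j+1}},\qquad \frac{n_j\,\mathbf 1[v_j\in K]}k\ \ (j\in\{0,m\}).$$
Each has mean at most $1$.

- For the first family, use (5) with $g=w_t$.
- For the second and fourth, use $\mathbb E[n_jg(v_j)]=\sum_vg(v)$.
- For the third, use (5) with $g=p_{j+1}$. We have $Mp_{j+1}\le\mathbf 1$ because $M$ has entries in $\{0,1\}$.

There are $L(L-1)^2+L+(L-1)+2\le L^3$ variables. By Markov's inequality, all are at most $C$ with probability at least $1-\delta$. Item 3 follows at once. Item 2 follows because $b_j/n_j=a_j/n_{j+1}$.

For item 1, let the runs of the fold go through $j_0,j_1,\dots,j_\rho$, and let $t_x$ steps remain at $j_x$. Thus $t_0\le m$ and $t_\rho=0$. Then
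$$\mathrm{val}(\sigma)=n_{j_0}\prod_{x=1}^\rho D(j_{x-1},j_x)\le n_{j_0}C^\rho\prod_{x=1}^\rho\frac{w_{t_{x-1}}(v_{j_{x-1}})}{w_{t_x}(v_{j_x})}=C^\rho n_{j_0}w_{t_0}(v_{j_0}).$$
Since $M\ge I$ entrywise, $w_{t_0}\le w_m$. So the last expression is at most $C^{\rho+1}W$. ∎

### A.2 Proof of Lemma 3.8

The conclusions of Lemma 3.7 are preserved when the walk is reversed, and they give $n_0,n_m\le Ck$.

**The linear bounds.** Let $r=\lfloor m/2\rfloor$ and $1\le i\le r$. The fold $i\to0\to r\to i$ has length $2r\le m$ and at most three runs. It crosses each link $j<r$ once in each direction. Therefore
$$C^4W\ \ge\ n_i\prod_{j<r}a_jb_j=n_i\,\frac{w_m(v_0)}{w_{m-r}(v_r)}\,w_r(v_r)=W\cdot\frac{n_i}{n_0}\cdot\frac{w_r(v_r)}{w_{m-r}(v_r)}.$$
If $L$ is odd, then $m-r=r$, so $n_i\le C^4n_0$. If $L$ is even, then $w_{m-r}=M^r(M\mathbf 1)\le(\Delta+1)w_r$, so $n_i\le C^4(\Delta+1)n_0$. Reversal handles $i\ge m-r$, which covers all remaining positions.

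**The degree-free bound for even $L$.** Now $m$ is odd, so reversal exchanges odd and even positions. It suffices to bound $n_{2s}$ for $1\le s\le L/2-1$. Write
$$\nu_j=\log n_j,\qquad c_j=\log q_j,\qquad \xi=2L\log C,\qquad T=2\log W=\nu_0+\nu_m+\sum_{j<m}c_j .$$
A fold of length $m$ has at most $m$ runs. By (3) and Lemma 3.7, each such fold from $\alpha$ to $\beta$ satisfies
$$\nu_\alpha+\nu_\beta+\sum_{\text{steps}}c_{\text{link of the step}}\le T+\xi.\tag{6}$$
Let $j^*$ maximize $c_j$ over $0\le j<s$, and set
$$\Lambda=c_{j^*},\qquad \Sigma_1=\sum_{j<s}c_j\le s\Lambda,\qquad \Sigma_2=\sum_{s\le j<2s}c_j .$$
Define the real number $y$ by $\nu_{2s}=\nu_0+sy+\xi$. We apply (6) to four kinds of folds, all of length $m$.

*(a) The fold $2s\to s\to m$.* Inequality (6) gives $sy+\Sigma_2\le\Sigma_1$. Hence
$$\Sigma_1+\Sigma_2\le2s\Lambda-sy.\tag{7}$$

*(b) The fold $2s\to m$, with $s$ round trips inserted on a link $j\ge2s-1$.* Inequality (6) gives $sy+2sc_j\le\Sigma_1+\Sigma_2$. With (7),
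$$c_j\le\Lambda-y\qquad\text{for all }j\ge2s-1.\tag{8}$$
Adding (7) and the cases $j\ge 2s$ of (8) yields $T\le\nu_0+\nu_m+m\Lambda-(m-s)y$.

*(c) The fold that crosses link $j^*$ back and forth $m$ times.* Its endpoints are $j^*$ and $j^*+1$, because $m$ is odd. Item 2 of Lemma 3.7 gives $\nu_{j^*}+\nu_{j^*+1}\ge\Lambda-\xi$. So (6) gives $(m+1)\Lambda\le T+2\xi$, and therefore
$$\Lambda\le\nu_0+\nu_m-(m-s)y+2\xi.\tag{9}$$

*(d) The fold $0\to2s-1$, with $(m-2s+1)/2$ round trips inserted on link $j^*$.* Inequality (6) gives
$$\nu_{2s-1}+(m-2s+1)\Lambda\le\nu_m+\sum_{j\ge2s-1}c_j+\xi.$$
The sum has $m-2s+1$ terms, so by (8),
$$\nu_{2s-1}\le\nu_m-(m-2s+1)y+\xi.\tag{10}$$

Finally, $b_{2s-1}\ge1$ implies $n_{2s}\le n_{2s-1}q_{2s-1}$. Combining this with (8), (9) and (10),
$$\nu_0+sy+\xi=\nu_{2s}\le\nu_{2s-1}+\Lambda-y\le\nu_0+2\nu_m-(2m-3s+2)y+3\xi.$$
This rearranges to $(L-s)y\le\nu_m+\xi$. Since $\nu_m\ge0$ and $\frac s{L-s}\le\frac{L-2}{L+2}<1$, we get $\nu_{2s}\le\nu_0+\frac{L-2}{L+2}\nu_m+2\xi$. That is,
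$$n_{2s}\le C^{4L}\,n_0\,n_m^{(L-2)/(L+2)}\le C^{4L+2}k^{2L/(L+2)}.\qquad∎$$

### A.3 Proof of Theorems 3.3 and 4.2

One construction proves both theorems. Let $r=\lfloor m/2\rfloor$, and fix parameters as follows.

- **Case I** (Theorem 3.3): $m=2r+1\ge3$, $d=r+2$ and $J=\{0,m\}$.
- **Case II** (Theorem 4.2): $m\ge1$, $d=1$ and $J=\{0\}$.

**Layered graphs.** Call a profile *realizable* if its entries are integers and $a_j$ divides $n_{j+1}$. Its graph has disjoint layers $V_j$ of size $n_j$. Between $V_j$ and $V_{j+1}$ we place $n_{j+1}/a_j=n_j/b_j$ disjoint complete bipartite graphs, each with $b_j$ nodes in $V_j$ and $a_j$ nodes in $V_{j+1}$. Exactly $\mathrm{val}(\sigma)$ walks visit the layers in the order $\sigma$. The entrywise product of realizable profiles is realizable, and values multiply.

**The main profile.** For an integer $N\ge2$, define $P$ by the following table, where $\chi_j=\mathbf 1[j\ge r]$.

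| | $n_j$ | $a_j$ | $b_j$ |
|---|---|---|---|
| $j$ even | $N^{d+(j-r)_+}$ | $N$ | $N^{d-\chi_j}$ |
| $j$ odd | $N^{1+(j-r)_+}$ | $N^d$ | $N^{1-\chi_j}$ |

This profile is realizable, with $q_j=N^{d+1-\chi_j}$. Let $U_0$ be its straight value.

*Claim 1. In $P$, every fold of length $m$ with an even endpoint has value at most $U_0$.*

Let the endpoints be $\alpha$, which is even, and $\beta\equiv m \pmod 2$. Let $t$ be the number of steps on links $j\ge r$. By (3),
$$\mathrm{val}(\sigma)^2/U_0^2=N^{(\alpha-r)_++(\beta-r)_+-t}.$$
Suppose the fold visits an index at most $r$. Then it takes at least $(\alpha-r)_+$ such steps between $\alpha$ and that visit, and at least $(\beta-r)_+$ between that visit and $\beta$. Otherwise $t=m$, while $\alpha\le2r$ and $\beta\le m$ give $(\alpha-r)+(\beta-r)\le m$. In both cases the exponent is at most $0$, which proves the claim.

In Case I the claim covers all folds of length $m$. In Case II it covers all those ending at $m$.

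**The collapsed profiles.** A sequence of layer sizes $n'_j$ defines a *complete* profile, with $a'_j=n'_{j+1}$ and $b'_j=n'_j$. In it, the value of a fold is the product of the sizes of the layers visited, with multiplicity.

Let $P^+$ be the complete profile with sizes $n_0,a_0,\dots,a_{m-1}$. In Case I, also let $P^-$ be the complete profile with sizes $n_m,b_{m-1},\dots,b_0$. Both have straight value $U_0$. All their layers have size at most $N^d$, since in Case I we have $n_m=N^{r+2}=N^d$.

*Claim 2. In $P^+$ and $P^-$, every fold of length $m$ ending at $m$ has value at most $U_0$.*

In $P^+$ the size of a layer depends only on its parity, so all these folds have equal value. In $P^-$, a non-straight fold of length $m$ ending at $m$ never visits layer $0$. It visits $r+1$ odd layers, each of size at most $N^d$, and $r+1$ nonzero even layers, each of size at most $N$. Its value is thus at most $N^{(d+1)(r+1)}=U_0$. This proves the claim.

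**Breaking ties.** Fix an integer $Q\ge3(L+3)2^m/\delta$. Let $Z$ be the profile with $n_j=Q^4$ for $j\in J$, with $n_j=Q^2$ otherwise, and with
$$a_j=Q^2\sqrt{n_{j+1}/n_j},\qquad b_j=Q^2\sqrt{n_j/n_{j+1}}.$$
It is realizable, its degrees are at least $Q$, and every $q_j$ equals $Q^4$. In Case I it is invariant under reversal.

Let $G$, $H^+$ and $H^-$ be the graphs of $P\cdot Z$, $P^+\cdot Z$ and $P^-\cdot Z$. In $H^\pm$, layer $m$ has feature $1$ and all other layers have feature $0$.

- In Case I, all features of $G$ equal $1$, and $H$ is the disjoint union of $H^+$ and $H^-$.
- In Case II, $G$ has feature $1$ on layer $m$ and $0$ elsewhere, and $H=H^+$.

Let $U$ be the common straight value of the product profiles. A walk is *straight* if it follows a straight fold. Note that $\|G\|\ge U$.

*Claim 3. In each of $G,H^+,H^-$, the walks that are not straight have total weight at most $\delta U/3$.*

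Consider a non-straight fold of length $m$ ending in a layer with feature $1$. In Case I it has an endpoint outside $J$, because $m$ is odd. In Case II it ends at $m$ and does not start at $0$. By (3), its value in $Z$ is at most $1/Q$ times the straight value in $Z$. By Claims 1 and 2, it therefore carries at most $U/Q$ walks.

There are at most $L2^m$ folds of length $m$. So non-straight walks of length $m$ weigh at most $L2^mU/Q\le U$ in total, and all walks of length $m$ weigh at most $3U$.

The minimum degree is at least $Q$. Hence each walk of length $\ell<m$ is a suffix of at least $Q$ walks of length $m$. The shorter walks thus weigh at most $\sum_{\ell<m}\binom m\ell\cdot 3U/Q\le3\cdot2^mU/Q$. The total is at most $(L+3)2^mU/Q\le\delta U/3$, which proves the claim.

**$H$ is close to $G$.** The walks of $G$ that start in $V_0$ and always move up form a forest. It has the same number of roots, and the same branching at each level, as the corresponding forest of $H^+$. Match the two by an isomorphism. In Case I, match in the same way the walks of $G$ that start in $V_m$ and always move down with the upward walks from layer $0$ of $H^-$.

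This is an alignment. It matches every straight walk of positive weight at zero cost. All other walks together cost at most their total weight. By Claim 3, $\mathrm{TMD}(G,H)\le\delta U\le\delta\|G\|$.

**Small subgraphs are far from $G$.** In Case I let $V_*=V_{m-1}$, which has at least $N^{d+r}=N^L$ nodes. In Case II let $V_*=V_m$, which has at least $N^{1+m-r}=N^{\lfloor L/2\rfloor+1}$ nodes.

Every straight walk contains exactly one node of $V_*$, and all these nodes carry the same weight of straight walks. Hence, whenever $|S|\le\delta|V_*|/2$,
$$\|G[S]\|\le\frac{|S|}{|V_*|}\|G\|+\frac{\delta U}3\le\delta\|G\|.$$
By (1), $\mathrm{TMD}(G,G[S])\ge(1-\delta)\|G\|$.

Finally, $H$ has at most $2LQ^4N^d$ nodes. Take $N=\lfloor(k/(2LQ^4))^{1/d}\rfloor$. In Case I we have $d=(L+2)/2$, so $|V_*|=\Omega(k^{2L/(L+2)})$. In Case II, $|V_*|=\Omega(k^{\lfloor L/2\rfloor+1})$. The implied constants depend only on $L$ and $\delta$. ∎

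### A.4 Proof of Theorem 4.1

Fix an optimal alignment, and put $\theta=\delta/(1+\delta)\ge\delta/2$. For $0\le t\le\lceil m/2\rceil=\lfloor L/2\rfloor$, let $\omega_t(x)$ be the number of walks of length $t$ in $G$ that end at $x$. Let $\mu_t(x)$ be the number of these that are matched. Since $H$ has at most $k^{t+1}$ walks of length $t$, we have $\sum_x\mu_t(x)\le k^{t+1}$.

Call $x$ *$t$-good* if $\mu_t(x)>\theta\,\omega_t(x)$. Let $S$ contain, for every $t$, all nodes on walks of length $t$ that end at a $t$-good node. Then
$$|S|\le\sum_t(t+1)\sum_{x\ t\text{-good}}\omega_t(x)\le\sum_{t\le\lfloor L/2\rfloor}\frac{(t+1)k^{t+1}}\theta\le\frac{2L^2}\delta\,k^{\lfloor L/2\rfloor+1}.$$

If $x$ is $t$-good, then $S$ contains the ball of radius $t$ around $x$. For $t=0$ this is immediate. For $t\ge1$, the node $x$ is not isolated, so every shorter walk ending at $x$ extends backward to length $t$.

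Now take a walk $(u_0,\dots,u_\ell)$ with $\ell\le m$, and let $t=\lceil\ell/2\rceil$. If $u_t$ is $t$-good, the walk lies in $S$. Group all remaining walks by their length $\ell$ and their suffix $(u_t,\dots,u_\ell)$. Each group consists of $\omega_t(u_t)$ walks of equal weight. At least a $1-\theta$ fraction of them have an unmatched prefix, and so are unmatched themselves.

The walks not contained in $S$ therefore weigh at most $\mathrm{TMD}(G,H)/(1-\theta)=(1+\delta)\,\mathrm{TMD}(G,H)$. Identity (1) completes the proof. ∎
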